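# DATA SPECTROSCOPY BELOW THE OVERLAP LEVEL: SHARP RELATIVE BOUNDS FOR THE SPECTRUM OF A MIXTURE

Claude

*Autonomous unpublished manuscript*

This paper studies how far down the spectrum of the kernel operator of a mixture agrees with the spectra of its components. Shi, Belkin and Yu bounded the error in the top eigenvalue by an overlap integral $r$. Known perturbation theorems extend their bound to all eigenvalues, but give no relative accuracy for eigenvalues much smaller than $r$. We show that the agreement continues well below that level. For the Gaussian kernel and two arbitrary components, the overlap may be computed with a strictly narrower kernel, at the cost of a dimensional constant. For components at distance $\Delta$, we obtain an explicit family of bounds for every radial kernel that is positive semi-definite in all dimensions. These bounds are dimension-free when a slab separates the components, and each has the optimal exponent for the Gaussian kernel. In particular, with bandwidth $\omega$, the agreement holds down to the level $\exp\{-(\pi^2/8+o(1))\Delta^2/\omega^2\}$ and can fail below it. Additive bounds stop at $\exp\{-\Delta^2/(2\omega^2)\}$.

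**1. Introduction.** Many clustering methods read the structure of a sample $x_1,\dots,x_n\in\mathbb R^d$ from the eigenvectors of the matrix $(K_n)_{jl}=K(x_j,x_l)/n$. When the sample is drawn from $P$, the population counterpart of this matrix is the operator
$$\mathcal K_Pf(x)=\int K(x,y)f(y)\,dP(y),$$
with eigenvalues $\lambda_0\ge\lambda_1\ge\cdots$. For a mixture $P=\sum_{g=1}^Gw_gP_g$, let $\mu_0\ge\mu_1\ge\cdots$ be the merged list of eigenvalues of the operators $w_g\mathcal K_{P_g}$. If the components are far apart, one expects $\lambda_j\approx\mu_j$.

Shi, Belkin and Yu [15] called this the *mixture property*. Their main theorem (Theorem 3 there) states that, for two components,
$$\mu_0\le\lambda_0\le\mu_0+r,\qquad r=\Big(w_1w_2\iint K(x,y)^2\,dP_1(x)\,dP_2(y)\Big)^{1/2}.\tag{1.1}$$
They also observed that a light or diffuse component may first appear far down the spectrum. It is therefore important to know how deep the property reaches.

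Gaidashev, Pihlström and Ryner [4] gave related bounds for the second eigenvalue. Schiebinger, Wainwright and Yu [13] and García Trillos, Hoffmann and Hosseini [5] analyzed the leading eigenspace of normalized Laplacians of mixtures. The strongest general refinements of (1.1) that we know come from viewing the interaction of the components as an off-diagonal block, of norm $r_1\le r$. Kittaneh [10] treated the top eigenvalue of a sum of two positive operators. The theorem of Li and Li [11], which sharpens that of Mathias [12], gives
$$|\lambda_j-\mu_j|\le\frac{2r_1^2}{\eta_j+(\eta_j^2+4r_1^2)^{1/2}},\tag{1.2}$$
where $\eta_j$ is the distance from $\mu_j$ to the spectrum of the other block. Zhang and Li [16] study its extension to unitarily invariant norms. For blocks of infinite rank we have $\eta_j\le\mu_j$, so the right-hand side of (1.2) exceeds $\mu_j$ as soon as $\mu_j\le r_1/2$.

Relative perturbation theory, as in Barlow and Demmel [1] and Jirak and Wahl [8], can handle small eigenvalues, but it takes a bound on a rescaled perturbation as its input. The closest estimate of that kind known to us is due to Batenkov, Diederichs, Goldman and Yomdin [2]. It concerns Vandermonde matrices with tightly clustered nodes, and its constants depend on the number of nodes in a cluster.

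In this paper we prove such estimates for radial kernels, with no assumption on the internal structure of the components. If $K(x,y)=k(|x-y|)$ and a slab of width $\Delta$ separates two components, then for every $j$ and every $0<\beta\le1$,
$$|\lambda_j-\mu_j|\le\mu_j^{1-\beta}\big[\sqrt{w_1w_2}\,k(c_\beta\Delta)\big]^\beta,\qquad c_\beta=\Big(\beta^2+\frac{2\beta}{\pi}\cot\frac{\pi\beta}{2}\Big)^{-1/2}.\tag{1.3}$$
Here $c_1=1$, and $c_\beta$ increases to $\pi/2$ as $\beta$ decreases to $0$. We show that no $c_\beta$ can be enlarged. We also treat any number of components of any shape, and we obtain a smaller gain for two components with no separation at all.

Section 2 fixes the notation. Section 3 introduces a scale of fractional overlaps, bounds them, and determines the exact depth of the mixture property. Section 4 discusses what remains open. Three examples are given in Appendix A, and the longer proofs are in Appendix B.

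## 2. Notation and mathematical preliminaries.

2.1. *Operators attached to a mixture.* We assume that $\mathcal K_P$ is a positive Hilbert–Schmidt operator. Finite lists of eigenvalues are padded with zeros. Let $\mathcal H=\bigoplus_gL^2(w_gP_g)$. To $f=(f_g)\in\mathcal H$ we attach the signed measures $\nu_g=w_gf_gP_g$, whose total variations are at most $\sqrt{w_g}\|f_g\|$. With $\|\nu\|_K^2=\iint K\,d\nu\,d\nu$, define operators $A$ and $A_0$ by
$$\langle Af,f\rangle=Q(f)=\Big\|\sum_g\nu_g\Big\|_K^2,\qquad\langle A_0f,f\rangle=Q_0(f)=\sum_g\|\nu_g\|_K^2.$$
The operator $A_0=\bigoplus_g w_g\mathcal K_{P_g}$ has eigenvalues $\mu_j$. The map $Jf=(f,\dots,f)$ is an isometry from $L^2(P)$ into $\mathcal H$, and $A=J\mathcal K_PJ^*$. Hence $A$ has eigenvalues $\lambda_j$. We identify eigenfunctions of $\mathcal K_P$ with their images under $J$.

2.2. *Radial kernels.* We call $K(x,y)=k(|x-y|)$ *admissible* if
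$$k(x)=\int_{[0,\infty)}e^{-a^2x^2/2}\,d\Pi(a)\tag{2.1}$$
for a probability measure $\Pi$. By Schoenberg [14], these are exactly the continuous radial kernels with $k(0)=1$ that are positive semi-definite in every dimension. They include the Gaussian kernel $k(x)=e^{-x^2/(2\omega^2)}$ and the exponential and Matérn kernels.

We write $\hat\nu(\xi)=\int e^{i\xi\cdot x}d\nu(x)$, and $\gamma_d$ for the standard normal law on $\mathbb R^d$. For the Gaussian kernel with $\omega=1$, we have $\|\nu\|_K^2=\int|\hat\nu|^2d\gamma_d$.

Given $\beta$, put
$$\alpha=\frac{\pi\beta}2,\qquad\sigma=\beta c_\beta^2=\frac{\pi}{2(\alpha+\cot\alpha)}\le1.$$
The monotonicity of $c_\beta$ follows because $\alpha^2+\alpha\cot\alpha$ has derivative $\alpha+(1-\alpha\cot\alpha)\cot\alpha>0$.

**3. Spectral properties of $\mathcal K_P$ below the overlap level.** We first reduce the comparison of the two spectra to a scale of numbers $r_\beta$. This step is elementary and follows the idea of relative perturbation theory [1, 8]. The main results are the estimates of $r_\beta$ in Sections 3.2–3.4.

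3.1. *Fractional overlaps.* For $0<\beta\le1$, let $r_\beta$ be the infimum of all $\tau>0$ such that
$$|Q(f)-Q_0(f)|\le\tau^\beta\max(Q_0(f),\tau)^{1-\beta}\qquad\text{whenever }\|f\|=1.\tag{3.1}$$

PROPOSITION 1 (All eigenvalues of a mixture). *The number $r_\beta$ is nondecreasing in $\beta$. We have $\lambda_0\ge\mu_0$ and, for every $j$,*
$$|\lambda_j-\mu_j|\le r_\beta^\beta\max(\mu_j,r_\beta)^{1-\beta}.\tag{3.2}$$
*If $G=2$, then $r_\beta\le r_1\le r$ and $|\lambda_j-\mu_j|\le\mu_j^{1-\beta}r_\beta^\beta$.*

PROOF. The right-hand side of (3.1) is nonincreasing in $\beta$, which gives the first claim. Since $Q=Q_0$ on each summand of $\mathcal H$, we have $\lambda_0\ge\mu_0$. Both functions $x\pm\tau^\beta\max(x,\tau)^{1-\beta}$ are continuous and nondecreasing in $x$, so the min–max principle turns (3.1) into (3.2).

For $G=2$, $r_1$ is the norm of the off-diagonal block of $A$, and $r$ is its Hilbert–Schmidt norm. Also $0\le Q\le2Q_0$, so $|\lambda_j-\mu_j|\le\mu_j$. This covers the case $\mu_j<r_\beta$. □

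The case $j=0$, $\beta=1$ contains (1.1). The same numbers control eigenfunctions and give a quadratic bound when there is a gap.

COROLLARY 1 (Eigenfunctions and gaps). *Suppose that $\mu_j\ge r_\beta$ and $\mu_j>0$. Put $\rho=(r_\beta/\mu_j)^\beta$ and $\mathcal I=((1-\eta)\mu_j,(1+\eta)\mu_j)$, where $0<\eta\le1$.*

1. *A unit eigenfunction of $A$ for $\lambda_j$ is within distance $4\rho/\eta$ of the span of the eigenfunctions of $A_0$ with eigenvalues in $\mathcal I$.*
2. *If $G=2$ and only one component contributes eigenvalues to $\mathcal I$, then $|\lambda_j/\mu_j-1|\le8\rho^2/\eta$.*

At $\beta=1$, the second statement is the usual quadratic residual bound, up to a constant. This corollary and the four theorems below are proved in Appendix B.

3.2. *Overlapping components.* Let $r(c)$ be the overlap in (1.1) after the bandwidth has been divided by $c$:
$$r(c)=\Big(w_1w_2\iint k(c|x-y|)^2\,dP_1(x)\,dP_2(y)\Big)^{1/2}.$$

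THEOREM 1 (Overlap with a narrower kernel). *Let $0<\beta<1$ and $1<c<\sqrt{6/(5+\beta^2)}$. There is $C=C(\beta,c)$ such that $r_\beta\le C^dr(c)$ for every Gaussian kernel and every two-component mixture on $\mathbb R^d$. Consequently,*
$$|\lambda_j-\mu_j|\le\mu_j^{1-\beta}\min\{r,\,C^dr(c)\}^\beta\qquad\text{for all }j.$$

For two normal components moving apart, $r(c)$ is of order $r^\theta$ with $\theta>1$ (Example 1).

3.3. *Separated components.* When the supports are a positive distance apart, the gain is larger.

THEOREM 2 (Separation by a slab). *Let $K$ be admissible and $G=2$. Suppose that some unit vector $e$ satisfies $e\cdot(y-x)\ge\Delta$ for all $x\in\operatorname{supp}P_1$ and $y\in\operatorname{supp}P_2$. Then, for $0<\beta\le1$,*
$$r_\beta\le\sqrt{w_1w_2}\,k(c_\beta\Delta).$$
*In particular, (1.3) holds in every dimension.*

The next result covers configurations such as a ring around a cluster.

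THEOREM 3 (Any number of components of any shape). *Let $0<\beta<1$ and $0<c<c_\beta$. There is $C=C(\beta,c)$ such that*
$$r_\beta\le C^dk(c\Delta)$$
*for every admissible kernel, every $G$, and every mixture on $\mathbb R^d$ whose components have supports at mutual distance at least $\Delta$.*

For $c>1$, a factor exponential in $d$ is unavoidable here (Example 3). Both theorems apply to empirical distributions, and hence directly to $K_n$ and its diagonal blocks.

Suppose that the separation holds only after pieces of total mass $\delta$ are removed from the measures $w_gP_g$. Then the resulting eigenvalue bounds hold with an extra term $\delta$. Indeed, the proofs allow total mass less than one. The nonzero eigenvalues of $\mathcal K_P$ are those of $\int\Phi(x)\otimes\Phi(x)\,dP(x)$, where $\Phi$ is a feature map with $\|\Phi(x)\|=1$. The removal therefore lowers each $\lambda_j$ and each $\mu_j$ by an amount in $[0,\delta]$.

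3.4. *Exact depth of the mixture property.* Take the Gaussian kernel and $c<\pi/2$, and choose $\beta$ with $c_\beta>c$. In the setting of Theorem 2, every $\mu_j\ge k(c\Delta)$ satisfies
$$|\lambda_j/\mu_j-1|\le\exp\{-\beta(c_\beta^2-c^2)\Delta^2/(2\omega^2)\}.$$
In fixed dimension, Theorem 3 gives exponentially small relative errors over the same range. One family on the line shows that neither the exponents nor the range can be improved.

THEOREM 4 (Optimality). *Let $k(x)=e^{-x^2/2}$, and let $Z$ have density $2e^{-2x}$ on $[0,\infty)$. Let $P_1$ and $P_2$ be the laws of $-\Delta/2-Z$ and $\Delta/2+Z$.*

1. *If $0<\beta<1$ and $c>c_\beta$, then*
$$\sup\frac{|\lambda_j-\mu_j|}{\mu_j^{1-\beta}k(c\Delta)^\beta}=\infty,$$
*where the supremum is over $\Delta$, the weights, and all $j$ with $\mu_j\ge k(c_\beta\Delta)$.*
2. *Let $w_1=w_2=1/2$ and $c>\pi/2$. There is $a>0$ such that, for all large $\Delta$, some $j$ satisfies $\mu_j\ge k(c\Delta)$ and $\lambda_j\le e^{-a\Delta}\mu_j$.*

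At $\beta=1$, two atoms of equal weight give equality in (1.3). For the mixture in part 2, both $r_1$ and $r$ equal $k(\Delta)^{1+o(1)}$ (Example 2). Thus (1.2) establishes the mixture property down to the level $r^{1+o(1)}$, while its true depth is $r^{\pi^2/4+o(1)}$.

**4. Conclusions and discussion.** For radial kernels, the size of the interaction between components does not mark the end of the mixture property. Separated components can be resolved in the spectrum as deeply as the additive theory would predict if they were $\pi/2$ times farther apart. For the Gaussian kernel this factor is exact, as is the whole curve $c_\beta$.

We do not claim that the range of $c$ in Theorem 1 is optimal, and the sharpness in Theorem 4 is proved only for the Gaussian kernel. Corollary 1 controls eigenfunctions in $L^2$. Guarantees for the sign test used by the clustering algorithm of [15] would also require pointwise estimates, which we have not pursued.

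## APPENDIX A

The following examples accompany Sections 3.2–3.4. All use $k(x)=e^{-x^2/2}$.

EXAMPLE 1 (Normal components). For $P_1=N(0,v^2)$ and $P_2=N(\Delta,v^2)$, a Gaussian integral gives
$$r(c)^2=\frac{w_1w_2}{\sqrt{1+4c^2v^2}}\exp\Big(-\frac{\Delta^2}{c^{-2}+4v^2}\Big).$$
As $\Delta\to\infty$, $r(c)$ is of order $r^\theta$ with $\theta=(1+4v^2)/(c^{-2}+4v^2)$, which exceeds $1$ when $c>1$.

EXAMPLE 2 (Exponential components). Consider the mixture of Theorem 4 with equal weights. Clearly $r\le k(\Delta)/2$. Testing with $f\equiv1$ shows that $r_1$ is at least a constant times $k(\Delta+1)$.

Let $T$ be the kernel operator of the law of $Z$, with eigenvalues $\tau_0\ge\tau_1\ge\cdots$. We shall need the estimate
$$\sum_{l\ge3n^3}\tau_l\le2e^{-n^2},\qquad n=1,2,\dots.\tag{A.1}$$
Use the feature map $\Phi(x)=e^{i\xi x}\in L^2(\gamma_1)$. The left-hand side is at most $\mathbb E\operatorname{dist}(\Phi(Z),V)^2$ for any subspace $V$ of dimension at most $3n^3$. Let $V$ be spanned by the functions $e^{i\xi x_0}p(\xi)$, where $x_0\in\{0,n,\dots,(n-1)n\}$ and $p$ is a polynomial of degree less than $3n^2$. For $0\le h\le n$, the Hermite expansion of $e^{i\xi h}$ gives
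$$\operatorname{dist}(\Phi(x_0+h),V)^2\le\mathbb P\{\mathrm{Poisson}(h^2)\ge3n^2\}\le e^{(e-1)n^2-3n^2}\le e^{-n^2}.$$
Since $\mathbb P(Z>n^2)=e^{-2n^2}$, (A.1) follows.

EXAMPLE 3 (Many atoms in high dimension). Fix $c>1+\varepsilon>1$. By the Johnson–Lindenstrauss lemma [9], there is $a>0$ such that, for large $d$, $\mathbb R^d$ contains $G=\lceil e^{ad}\rceil$ points with all distances in an interval $[\Delta,(1+\varepsilon)\Delta]$. Rescale so that $k((1+\varepsilon)\Delta)=1/(G-1)$, and make each point a component of weight $1/G$. Then $\mu_0=1/G$ and $\lambda_0\ge2/G$, so (3.2) forces $r_\beta\ge1/G$. On the other hand, $k(c\Delta)=(G-1)^{-c^2/(1+\varepsilon)^2}$. Hence $r_\beta/k(c\Delta)$ grows exponentially with $d$.

## APPENDIX B

PROOF OF COROLLARY 1. Put $t=\mu_j$ and
$$E=(A_0+t)^{-1/2}(A-A_0)(A_0+t)^{-1/2}.\tag{B.1}$$
By (3.1), $\|E\|\le\rho$. If $\mu\ge0$ lies outside $\mathcal I$ and $|\lambda-t|\le\eta t/4$, then
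$$|\mu-\lambda|\ge\tfrac34|\mu-t|\ge\max\{\tfrac34\eta t,\ \tfrac14\eta(\mu+t)\}.\tag{B.2}$$

For part 1 we may assume $\rho\le\eta/4$, so that (B.2) applies to $\lambda=\lambda_j$. A unit eigenfunction $\phi$ satisfies
$$\|(A_0+t)^{-1/2}(A_0-\lambda_j)\phi\|^2\le\rho^2(Q_0(\phi)+t)\le\rho^2\frac{\lambda_j+t}{1-\rho}\le3\rho^2t.$$
By (B.2), the left-hand side is at least $3\eta^2t/16$ times the square of the distance in question.

For part 2 we use the Schur complement argument of [11, 12]. We may assume $\rho<\eta/8$, since otherwise (3.2) suffices. Let the first component be the contributing one, and put $\varepsilon=4\rho^2/\eta<\eta/16$. For $|\lambda-t|\le\eta t/4$, (B.2) shows that $X=A_{12}(A_{22}-\lambda)^{-1}A_{21}$ satisfies $\pm X\le\varepsilon(A_{11}+t)$.

The number of positive eigenvalues of $A-\lambda$ is the sum of those of $A_{22}-\lambda$ and $A_{11}-\lambda-X$. It is therefore at most $j$ if $\lambda>(1+2\varepsilon)t$, and at least $j+1$ if $\lambda<(1-2\varepsilon)t$. Thus $|\lambda_j-t|\le2\varepsilon t$. □

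PROOF OF THEOREM 1. Rescale so that $\omega=1$. Constants $C$ depend only on $\beta$ and $c$. Fix $p$ with $c^2<2p<6/(5+\beta^2)$, and put $\delta=1-\beta^2$. For a unit $f\in\mathcal H$, define entire functions on $\mathbb C^d$ by
$$u_g(z)=\int e^{-(z-y)\cdot(z-y)}\,d\nu_g(y).$$
Then $\int_{\mathbb R^d}u_gu_h\,dx=(\pi/2)^{d/2}\iint K\,d\nu_g\,d\nu_h$. Let $u_g^*$ be the centered Hardy–Littlewood maximal function of $u_g$. The maximal theorem gives $\|u_g^*\|_2\le C^d\|u_g\|_2$.

*Step 1: a pointwise bound.* Drop the index $g$. For $b\in\mathbb R^d$, let $M_b=\int e^{-p|y|^2+b\cdot y}d|\nu|(y)$. We claim that
$$|u(0)|\le C^du^*(0)^{1-\beta}\big(M_be^{|b|^2/(4p)}\big)^\beta.\tag{B.3}$$
By continuity we may take $b\ne0$. Completing the square in $y$ gives, for real $x$ and $x'$,
$$\log|u(x+ix')|\le\log M_b+\frac{|b|^2/4-b\cdot x+p|x|^2+(1-p)|x'|^2}{1-p}.\tag{B.4}$$

For $v\in\mathbb R^d$, let $\psi(\zeta)=u((\zeta^2-\beta^2)v)$. This function is entire, and $\log|\psi|$ is bounded above by a polynomial in $|\zeta|$. Hirschman's form of the three-lines theorem [6] therefore gives
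$$\log|\psi(\beta)|\le(1-\beta)\,\mathbb E\log|\psi(i\tau')|+\beta\,\mathbb E\log|\psi(1+i\tau)|.\tag{B.5}$$
Here $\tau'$ and $\tau$ follow the normalized harmonic measures of the two sides of the strip $0<\operatorname{Re}\zeta<1$, seen from $\beta$. Integrating the harmonic polynomials $\operatorname{Re}\zeta^3$ and $\operatorname{Re}\zeta^5$ gives $\mathbb E\tau^2=\delta/3$ and $\mathbb E\tau^4=\delta(4+3\delta)/15$. Hence
$$\mathbb E(\delta-\tau^2)=\tfrac23\delta,\qquad\mathbb E(\delta-\tau^2)^2=\tfrac4{15}\delta(1+2\delta)\le\tfrac43\delta=\mathbb E(2\tau)^2.$$

Average (B.5) over $v$ uniform in the ball with center $b/4$ and radius $\eta|b|/4$. Since $\psi(i\tau')=u(-(\tau'^2+\beta^2)v)$, Jensen's inequality bounds the first expectation by $\log\{(1+1/\eta)^du^*(0)\}$. Apply (B.4) with $x=(\delta-\tau^2)v$ and $x'=2\tau v$. The second expectation is then at most
$$\log M_b+\frac{|b|^2/4-\frac23\delta\,\mathbb E\,b\cdot v+\frac43\delta\,\mathbb E|v|^2}{1-p}\le\log M_b+\frac{|b|^2}{4}\cdot\frac{1-\delta(1-\eta^2)/3}{1-p}.$$
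Because $p(2-\delta/3)<1$, the last fraction is at most $1/p$ for a small fixed $\eta>0$. This proves (B.3).

*Step 2: the choice of $b$.* Put $\varepsilon=2p-c^2$ and
$$\ell_g(x)^2=w_g\int e^{-\varepsilon|x-y|^2}f_g(y)^2\,dP_g(y),\qquad Z_g=\min_{a\in\mathbb R^d}w_g\int e^{c^2(|a|^2+2a\cdot y-|y|^2)}dP_g(y).$$
The last integral tends to infinity with $|a|$, so a minimizer $a_g$ exists. For $b=c^2a_g$, the Cauchy–Schwarz inequality gives $M_be^{|b|^2/(4p)}\le\ell_g(0)Z_g^{1/2}$.

Let $Y_1,Y_2$ be independent, where $Y_g$ has $P_g$-density proportional to the minimizing integrand. Stationarity at $a_g$ means that $\mathbb EY_g=-a_g$. By Jensen's inequality,
$$r(c)^2=Z_1Z_2\,\mathbb E\exp\Big\{c^2\Big(2Y_1\cdot Y_2-\sum_g(|a_g|^2+2a_g\cdot Y_g)\Big)\Big\}\ge Z_1Z_2\,e^{c^2|a_1+a_2|^2}\ge Z_1Z_2.$$
The origin was arbitrary, so at every point of $\mathbb R^d$,
$$|u_1u_2|\le C^d(u_1^*u_2^*)^{1-\beta}\big(r(c)\,\ell_1\ell_2\big)^\beta.$$
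We have $\int u_1^*u_2^*\le C^dQ_0(f)$ and $\int\ell_1\ell_2\le(\pi/\varepsilon)^{d/2}$. Hölder's inequality now gives $|Q(f)-Q_0(f)|\le C^dQ_0(f)^{1-\beta}r(c)^\beta$. □

The remaining proofs share one auxiliary function. For $\kappa\ge0$, put $L=\kappa^2/2$ and
$$\Omega(x)=\min(x^2/2,L),\qquad\Omega(x+iy)=\mathbb E\,\Omega(x+yY),$$
where $Y$ is standard Cauchy. Thus $\Omega$ is continuous on $\mathbb C$ and is a Poisson integral in each half-plane. Let $F$ be the holomorphic function on the upper half-plane with $|F|=e^{\Omega/2}$ and $F(i)>0$. It satisfies $1\le|F|\le e^{L/2}$ and $F(-\bar z)=\overline{F(z)}$.

LEMMA 1. *For real $x$ and $s>0$:*

1. $\Omega(is)\le\Omega(x+is)\le\Omega(x)+\Omega(is)$.
2. *$\Omega(is)$ is nondecreasing in $s$, is at most $2\kappa s/\pi$, and is asymptotic to $2\kappa s/\pi$ as $s/\kappa\to0$.*
3. *$s^2/2+\Omega(is)\le\beta L+s^2/(2\sigma)$, with equality when $\kappa=s\cot\alpha$.*

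PROOF. We have $\Omega(x+is)=\int_0^\kappa\xi\,\mathbb P(|x+sY|>\xi)\,d\xi$. The probability is smallest at $x=0$, where it equals $(2/\pi)\arctan(s/\xi)$. This gives part 2 and the first inequality of part 1.

The function $\Omega(x)-x^2/2$ is concave and $0\le\Omega\le L$. Hence $\Omega(x+h)+\Omega(x-h)-2\Omega(x)\le\min(h^2,2L)=2\Omega(h)$. Taking $h=sY$ and averaging completes part 1.

For part 3, bound $\Omega(sY)$ by $L$ on the event $|Y|>\cot\alpha$, which has probability $\beta$, and by $s^2Y^2/2$ elsewhere. Both bounds are exact when $\kappa=s\cot\alpha$. Finally, $\mathbb E[Y^2/2;|Y|\le\cot\alpha]=(\alpha+\cot\alpha)/\pi-1/2$. □

LEMMA 2. *Let $m$ be a signed measure on $\mathbb R^d$ with total variation $M<\infty$. Put $I=\int e^{-|x|^2/2}dm=\int\hat m\,d\gamma_d$ and $N=\int|\hat m|\,d\gamma_d$, and let $\Delta\ge0$.*

1. *If $m$ is carried by $\{e\cdot x\ge\Delta\}$ for a unit vector $e$, then $|I|\le N^{1-\beta}M^\beta e^{-\sigma\Delta^2/2}$.*
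2. *If $m$ is carried by $\{|x|\ge\Delta\}$ and $0<c<c_\beta$, then $|I|\le C^dN^{1-\beta}M^\beta e^{-\beta c^2\Delta^2/2}$, where $C=C(\beta,c)$.*

PROOF. Since $|I|\le N\le M$, we may assume that $\Delta>0$, $M=1$ and $N>0$. Choose $\kappa$ so that $e^{-L}=N$.

*Part 1.* Take $e$ to be the first coordinate vector, write $x=(x_1,x')$, and set
$$H(z)=\int e^{izx_1-|x'|^2/2}\,dm(x).$$
Then $I=\int H\,d\gamma_1$ and $\int|H|\,d\gamma_1\le N$. The function $e^{-i\Delta z}H(z)$ is holomorphic and bounded by $1$ in the upper half-plane, and continuous up to the boundary.

Let $p_s$ be the Poisson kernel at height $s$, and put $q=p_s*\mathbf 1_{\{|\xi|>\kappa\}}$. The modulus of the bounded holomorphic function $e^{-i\Delta z}H/F^2$ is dominated by the Poisson integral of its boundary values. Those values are at most $|H|e^{-\xi^2/2}+N\mathbf 1_{\{|\xi|>\kappa\}}$. Moving the contour in $\int H\,d\gamma_1$ to height $s$ therefore gives
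$$|I|\le e^{s^2/2-\Delta s+\Omega(is)}\frac1{\sqrt{2\pi}}\int e^{-V(x)}\big\{p_s*(|H|e^{-\xi^2/2})(x)+Nq(x)\big\}\,dx,\tag{B.6}$$
where $V(x)=x^2/2-\Omega(x+is)+\Omega(is)$.

The function $V$ is smooth and even, with $V(0)=0$. On the real line, $\Omega''\le\mathbf 1_{[-\kappa,\kappa]}$ in the sense of distributions, so $V''\ge q$. Put $b(x)=\int_0^xq$. Since $0\le q\le1$, we have $V'\ge b\ge bb'$ for $x\ge0$, and so $V\ge b^2/2\ge0$ everywhere. It follows that $\int e^{-V}q\le\sqrt{2\pi}$. Each term in braces in (B.6) thus contributes at most $N$ to the normalized integral.

Taking $s=\sigma\Delta$ and using Lemma 1(3), we get
$$|I|\le2N^{1-\beta}e^{-\sigma\Delta^2/2}.$$
The standard tensor power trick removes the factor $2$. The measure $m^{\otimes n}$ on $\mathbb R^{dn}$ has parameters $I^n$, $N^n$ and $\sqrt n\,\Delta$. Apply the last inequality to it, take $n$th roots and let $n\to\infty$.

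*Part 2.* We approximate the Gaussian by an entire function of exponential type less than $\Delta$. The weight we use is of the kind familiar from the multiplier problem of Beurling and Malliavin [3].

The claim follows from $|I|\le N$ if $\kappa\ge c\Delta$. It also follows if $\Delta^2\le C_1d$, for any fixed $C_1=C_1(\beta,c)$. Assume that neither holds, with $C_1$ large. Fix $c'\in(c,c_\beta)$ and put
$$\Delta'=c'\Delta/c_\beta,\qquad s=\sigma\Delta',\qquad\rho=e^{\beta L-\beta c'^2\Delta^2/2},\qquad U(x+iy)=\Delta'|y|-\Omega(x+iy).$$
Then $1\le s\le\Delta$, $L\le\pi^2\Delta^2/8$ and $\rho\ge e^{-\Delta^2/2}$.

Since $2\kappa/\pi\le\Delta'$, Lemma 1 and the Poisson semigroup show that $U$ is nondecreasing in $|y|$. For $h>0$, the function $U(x+i(|y|+h))$ is harmonic off the real axis. Near that axis it is the maximum of the two harmonic functions $U(x+i(h\pm y))$. Letting $h\to0$ shows that $U$ is subharmonic.

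If $|z-z'|\le1$, then $|\Omega(z)-\Omega(z')|\le\mathbb E\min\{\kappa(1+|Y|),\kappa^2\}\le C\kappa^{3/2}$. So $U$ oscillates by $O(\Delta^{3/2})$ on unit discs. In the rest of this proof, $\lesssim$ hides factors $C^de^{C\Delta^{3/2}}$.

Let $R=6\Delta$, $n=d+3$ and $S(z)=\sin(z/R)/(z/R)$. Let $\chi$ be a smooth cutoff with $0\le\chi\le1$ and $|\nabla\chi|\le C$. We take it equal to $1$ on $\{|x|\le3\Delta,\ |y|\le s\}$ and supported in $\{|x|\le3\Delta+1,\ |y|\le s+1\}$. On its support, $|S|\ge1/2$. Put $\Gamma=\chi e^{-z^2/2}S^{-n}$. On the support of $\chi$,
$$|e^{-z^2/2}|\lesssim\rho\,e^{U(z)}\qquad\text{if }|y|\ge s\text{ or }|x|\ge3\Delta-2.\tag{B.7}$$
For $|y|\ge s$ this follows from parts 1 and 3 of Lemma 1. In the remaining case, $\log|e^{-z^2/2}|-U\le L+s^2/2-(3\Delta-2)^2/2\le-2\Delta^2$.

Hörmander's theorem [7, Theorem 4.4.2] states that, for subharmonic $U$ on $\mathbb C$ and $ge^{-U}\in L^2$, the equation $\bar\partial v=g$ has a solution with
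$$\int|v|^2e^{-2U}(1+|z|^2)^{-2}\le\int|g|^2e^{-2U}.$$
Take $g=\bar\partial\Gamma$. By (B.7), the right-hand side is $\lesssim\rho^2$. The function $W_0=\Gamma-v$ is entire, and the sub-mean inequality on unit discs gives $W_0(z)=O((1+|z|^2)e^{\Delta'|y|})$.

For real $x$ with $|x|\le3\Delta-1$, $v$ is holomorphic on the unit disc around $x$. For other real $x$, (B.7) bounds $\Gamma$ on that disc. The sub-mean inequality gives, in these two cases respectively,
$$|v(x)|\lesssim\rho\,e^{-\Omega(x)},\qquad|W_0(x)|\lesssim\rho N(1+x^2).$$
In the second case we also have $e^{-x^2/2}\lesssim\rho Ne^{-x^2/8}$. Hence the even part $W$ of $S^nW_0$ satisfies, on the real line,
$$|W(x)-e^{-x^2/2}|\lesssim\rho\Big\{e^{-x^2/2}+Ne^{-x^2/8}+N\min\big(1,(R/|x|)^{d+1}\big)\Big\}.\tag{B.8}$$

The integrable function $W(|\xi|)$ on $\mathbb R^d$ extends to the entire function $W(\sqrt{\zeta\cdot\zeta})$, and $|\operatorname{Im}\sqrt{\zeta\cdot\zeta}|\le|\operatorname{Im}\zeta|$. By the Paley–Wiener–Schwartz theorem, its Fourier transform vanishes outside the ball of radius $\Delta'+n/R$. This radius is less than $\Delta$ when $C_1$ is large. Therefore $\int\hat m(\xi)W(|\xi|)\,d\xi=0$, and (B.8) gives
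$$|I|\lesssim\rho N\big\{1+2^d+(d+1)(2\pi)^{-d/2}\operatorname{vol}(B_R)\big\}.$$
For every $\varepsilon>0$, $(2\pi)^{-d/2}\operatorname{vol}(B_R)\le\varepsilon^{-d/2}e^{\varepsilon R^2/2}$. Also $\rho N=N^{1-\beta}e^{-\beta c'^2\Delta^2/2}$. Since $c'>c$, a small fixed $\varepsilon$ finishes the proof. □

PROOF OF THEOREMS 2 AND 3. Let $\|f\|=1$. Write $Q^a,Q_0^a$ for the two forms built from the kernel $e^{-a^2|x-y|^2/2}$ and evaluated at $f$.

For Theorem 2, let $m$ be the image of $2\nu_1\otimes\nu_2$ under $(x,y)\mapsto a(y-x)$. Then $I=Q^a-Q_0^a$, $N\le Q_0^a$ and $M\le\sqrt{w_1w_2}$. Lemma 2(1) gives
$$|Q^a-Q_0^a|\le(Q_0^a)^{1-\beta}\big(\sqrt{w_1w_2}\,e^{-a^2c_\beta^2\Delta^2/2}\big)^\beta.$$
Integrate against the measure $\Pi$ of (2.1) and apply Hölder's inequality.

For Theorem 3, use the image of $\sum_{g\ne h}\nu_g\otimes\nu_h$ instead. Now $M\le1$ and $N\le Q^a+Q_0^a$. By Lemma 2(2) and Hölder's inequality, $D=|Q(f)-Q_0(f)|$ satisfies
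$$D\le(2Q_0(f)+D)^{1-\beta}\varepsilon^\beta,\qquad\varepsilon=C^dk(c\Delta).$$
If $D\le Q_0(f)$, then $D\le3Q_0(f)^{1-\beta}\varepsilon^\beta$. Otherwise $D\le3^{1/\beta}\varepsilon$. Thus $r_\beta\le3^{1/\beta}\varepsilon$. □

PROOF OF THEOREM 4. *Part 1.* Let $T$ be as in Example 2, with orthonormal eigenfunctions $\phi_l$. Write $\|f\|_T^2=\langle Tf,f\rangle$. For an independent copy $Z'$ of $Z$ and real $\delta$, put
$$B_\delta(f,f')=\mathbb E\big[e^{-(\delta+Z+Z')^2/2}f(Z)f'(Z')\big].$$
Lemma 2(1), or the bound $|I|\le N\le M$ when $\delta<0$, gives
$$|B_\delta(f,f')|\le(\|f\|_T\|f'\|_T)^{1-\beta}(\|f\|\|f'\|)^\beta e^{-\sigma\delta_+^2/2}.\tag{B.9}$$

*Step 1: a nearly extremal function.* Let $D\to\infty$, $s=\sigma D$ and $\kappa=s\cot\alpha$. Then $L=\theta D^2$ with $\theta=\frac12\sigma^2\cot^2\alpha$. The number $\psi=\sigma/2-\beta\theta$ is positive because $\alpha\cot\alpha<1$.

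By the Paley–Wiener theorem, $F(z)/(1-iz)=\hat h(z)$ for a real $h\in L^2[0,\infty)$ with $\|h\|_2^2\le e^L/2$. Put $f(x)=e^xh(x)/2$. Then $\|f\|^2\le e^L$ and $\mathbb E[f(Z)e^{izZ}]=F(z+i)/(2-iz)$. Lemma 1 gives $\|f\|_T^2\le e^\kappa$, and also
$$\int_{\mathbb R}B_\delta(f,f)e^{s\delta}d\delta=\sqrt{2\pi}\,e^{s^2/2}\frac{F(is+i)^2}{(2+s)^2}\ge\frac{e^{\beta L+\sigma D^2/2}}{(2+s)^2}.$$
By (B.9), the range $|\delta-D|>D^{2/3}$ contributes at most $\exp\{\beta L+\sigma D^2/2-\sigma D^{4/3}/2+O(D)\}$, which is negligible. So some $\Delta$ with $|\Delta-D|\le D^{2/3}$ satisfies
$$|B_\Delta(f,f)|\gtrsim e^{-\psi\Delta^2}.$$
In the rest of part 1, $\gtrsim$ and $\lesssim$ hide factors $e^{o(\Delta^2)}$.

*Step 2: passing to eigenfunctions.* Fix $\varepsilon>0$ with $2\varepsilon<\min(\psi,c^2-c_\beta^2)$, and put $t=e^{-(\theta+\varepsilon)\Delta^2}$. Let $f'$ be the projection of $f$ onto the $\phi_l$ with $\tau_l\ge t$. Then $\|f-f'\|_T^2\le te^L\lesssim e^{-\varepsilon\Delta^2}$. Since $\beta<1$, (B.9) shows that $B_\Delta(f-f',f+f')$ is negligible. Hence $|B_\Delta(f',f')|\gtrsim e^{-\psi\Delta^2}$.

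By (A.1), $f'$ involves $O(\Delta^3)$ eigenfunctions, and $\|f'\|_T^2\le e^\kappa$. There are therefore indices with $\tau_l\ge\tau_{l'}\ge t$ and
$$b:=|B_\Delta(\phi_l,\phi_{l'})|/\sqrt{\tau_l\tau_{l'}}\gtrsim e^{-\psi\Delta^2}.$$

*Step 3: matching the two eigenvalues.* Choose the weights so that $w_1\tau_l=w_2\tau_{l'}=:\mu$. Then $\mu\ge t/2$. Also $t/2\ge k(c_\beta\Delta)$ for large $\Delta$, because $c_\beta^2/2-\theta=\psi/\beta>\varepsilon$. The operator $A_0$ has unit eigenvectors $e',e''$ for $\mu$, one on each component, with $\langle Ae',e''\rangle=\mu b$.

Let $e_0,\dots,e_{n-1}$ be orthonormal eigenvectors for all eigenvalues of $A_0$ exceeding $\mu$, each supported on one component. By (A.1), $n=O(\Delta^3)$. Put $e_n=(e'+e'')/\sqrt2$, and consider the matrix
$$X_{jj'}=\langle(A-A_0)e_j,e_{j'}\rangle/\sqrt{\mu_j\mu_{j'}},\qquad0\le j,j'\le n.$$
Its trace is $b$. Unit vectors in the span of the $e_j$ have $Q_0\ge\mu$, so Theorem 2 gives $\|X\|\le(k(c_\beta\Delta)/\mu)^\beta\le2e^{-(\psi-\varepsilon)\Delta^2}$. By interlacing,
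$$\sum_{j\le n}\log\frac{\lambda_j}{\mu_j}\ge\log\det(1+X)\ge b-(n+1)\|X\|^2\gtrsim e^{-\psi\Delta^2}.$$
Some $j\le n$ thus has $\lambda_j/\mu_j-1\gtrsim e^{-\psi\Delta^2}$ and $\mu_j\ge t/2$. For this $j$, the ratio in the theorem is $\gtrsim\exp\{\beta(c^2-c_\beta^2-2\varepsilon)\Delta^2/2\}$, which tends to infinity.

*Part 2.* We show that both components can imitate the same functions placed in the middle of the gap. Fix $c'\in(\pi/2,c)$ and take $\kappa=c'\Delta$. By Lemma 1(2) and scaling, there are constants $s_0,\zeta>0$ and $\eta\in(0,1/2)$ such that $s=s_0\Delta$ satisfies
$$\Omega(is)-(1+2\eta)s\Delta\ge2\zeta\Delta^2.$$

Put $F_1(z)=F(z+i)$. For real $u\in L^2[-\eta\Delta,\eta\Delta]$, define real functions $v,v_+,u_+$ by
$$\hat v=\hat u/F_1,\qquad v_+=v\,\mathbf 1_{[\Delta/2,\infty)},\qquad\hat u_+=F_1\hat v_+.$$
Both $F_1$ and $1/F_1$ are bounded and holomorphic on $\operatorname{Im}z>-1$. By the Paley–Wiener theorem, $u_+$ is supported in $[\Delta/2,\infty)$. Plancherel's identity on the lines $\operatorname{Im}z=-1$ and $\operatorname{Im}z=s$, together with Lemma 1, gives
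$$\|e^xu_+\|_2^2\le e^{L+\Delta}\|u\|_2^2,\qquad\|e^{-sx}v\|_2^2\le e^{2\eta s\Delta-\Omega(is)}\|u\|_2^2.$$
Identify functions with the measures having those densities. Since $|F_1(\xi)|^2\le e^{\xi^2/2+\kappa}$, for large $\Delta$ we have
$$\|u-u_+\|_K^2\le\sqrt{2\pi}\,e^\kappa\|v-v_+\|_2^2\le\sqrt{2\pi}\,e^{\kappa+s\Delta}\|e^{-sx}v\|_2^2\le e^{-\zeta\Delta^2}\|u\|_2^2.$$
The reflected construction gives $u_-$, supported in $(-\infty,-\Delta/2]$, with the corresponding bounds. Define $f\in\mathcal H$, linearly in $u$, by $\nu_1=-u_-$ and $\nu_2=u_+$. The density of $P_2$ is $2e^{\Delta-2x}$, so $\|f\|^2\le2e^L\|u\|_2^2$.

Fix $\varepsilon>0$ with $2\varepsilon\le\zeta$ and $4\varepsilon\le c^2-c'^2$. Restrict $u$ to step functions on a grid of mesh $h=\pi/(\Delta\sqrt{2\varepsilon})$. They form a space of dimension at least $a_1\Delta^2$, for a constant $a_1>0$. Parseval's identity gives $\int_{|\xi|\le\pi/h}|\hat u|^2\ge(8/\pi)\|u\|_2^2$, and hence $\|u\|_K^2\ge e^{-\varepsilon\Delta^2}\|u\|_2^2$.

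Put $t=e^{-L-2\varepsilon\Delta^2}\ge k(c\Delta)$. If $\|u\|_K=1$ and $\Delta$ is large, the preceding bounds give
$$Q(f)+t\|f\|^2\le6e^{-\varepsilon\Delta^2},\qquad Q_0(f)\ge1.$$
Define the trace class operator $E$ by (B.1) with this $t$. By the min–max principle, $1+E$ has at least $a_1\Delta^2$ eigenvalues not exceeding $6e^{-\varepsilon\Delta^2}$.

Changing the sign of $f_1$ conjugates $E$ to $-E$, and $1+E$ is positive definite. The nonzero eigenvalues of $E$ therefore come in pairs $\pm\rho_l$ with $0<\rho_l<1$. Consequently, for some $a_2>0$,
$$\prod_j\frac{\lambda_j+t}{\mu_j+t}=\det(1+E)=\prod_l(1-\rho_l^2)\le e^{-a_2\Delta^4}.$$

Let $n=\lceil c\Delta\rceil$. By (A.1), $\sum_{j\ge6n^3}\mu_j\le t$, so the factors with $j\ge6n^3$ have product at least $1/e$. One of the remaining $O(\Delta^3)$ factors is then at most $e^{-a\Delta}$, for a constant $a>0$. For large $\Delta$, this forces $\mu_j\ge t\ge k(c\Delta)$ and $\lambda_j\le e^{-a\Delta}\mu_j$. □
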